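# Accelerated Symmetric ADMM Beyond the Extrapolation Threshold One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence results for inertial splitting methods with a general nonconvex proximal term keep the extrapolation coefficient below, and away from, $1/2$. The accelerated symmetric ADMM of Bai, Liang, Guo and Jing is run with coefficients that tend to $1/2$. We ask what happens at this value and above it. For every semi-algebraic penalty, and more generally every penalty definable in an o-minimal structure, we show that all coefficients in $[0,1/2+\delta]$ are admissible for some $\delta>0$. The squared residuals have pointwise complexity $\mathcal O(1/k)$, and bounded iterates converge if the smooth term is definable too. The threshold is exactly $1/(2\cos(\pi/N))$ for penalties with an $N$-point domain. It is $1/2+\pi^2/(4N^2)+\mathcal O(N^{-5/2})$, in every dimension, for separable penalties with $N$ convex or concave pieces. Without definability, the steps under the original rule can decay only logarithmically, and the Kurdyka–Łojasiewicz inequality does not ensure convergence at $1/2$.

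**Keywords:** Nonconvex optimization, symmetric ADMM, extrapolation, o-minimal structure, complexity

**Mathematics Subject Classification (2010):** 03C64; 65K05; 65Y20; 90C26

## 1 Introduction

This paper concerns the problem
$$\min\{f(x)+g(y)\mid Ax+By=b,\ x\in\mathbb R^m,\ y\in\mathbb R^n\},\tag{1}$$
with $f$ proper and lower semicontinuous and $\nabla g$ Lipschitz with constant $L_g>0$. A typical instance is the sparse recovery model
$$\min\Big\{\mu\sum_i|x^i|^{1/2}+\tfrac12\|y-c\|^2\ \Big|\ Ax-y=0\Big\},\tag{2}$$
where superscripts denote coordinates. The augmented Lagrangian of (1) is
$$\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-b\rangle+\tfrac\beta2\|Ax+By-b\|^2 .$$

The alternating direction method of multipliers (ADMM) minimizes $\mathcal L_\beta$ one block at a time. Its relaxed and symmetric forms were developed for convex problems [7, 12]. Nonconvex problems were later treated with the Kurdyka–Łojasiewicz (KL) inequality [17, 23] and through complexity bounds [10], and tight penalty ranges were found in [22]. Bai et al. [2] added extrapolation and obtained the following method.

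**Algorithm 1.1** (TAS-ADM [2]). Choose $w_0=(x_0,y_0,\lambda_0)$, $\beta>0$, $G\succeq0$, $\tau$, $\alpha$ and $\gamma_k\ge0$. Set $x_{-1}=x_0$. For $k=0,1,\dots$ compute
$$\begin{aligned}
x_k^{md}&=x_k+\gamma_k(x_k-x_{k-1}),\\
x_{k+1}&\in\operatorname{Argmin}_x\{\mathcal L_\beta(x,y_k,\lambda_k)+\tfrac12\|x-x_k^{md}\|_G^2\},\\
\lambda_{k+1/2}&=\lambda_k-\tau\beta(Ax_{k+1}+By_k-b),\\
x_{k+1}^{ad}&=\alpha Ax_{k+1}+(1-\alpha)(b-By_k),\\
y_{k+1}&=\arg\min_y\{g(y)-\langle\lambda_{k+1/2},By\rangle+\tfrac\beta2\|x_{k+1}^{ad}+By-b\|^2\},\\
\lambda_{k+1}&=\lambda_{k+1/2}-\beta(x_{k+1}^{ad}+By_{k+1}-b).
\end{aligned}$$

The analysis in [2] takes $\gamma_k<1/2$, and its complexity bound has $(1-2\gamma_k)(k+1)$ in the denominator. The recommended rule is half of Nesterov's:
$$\gamma_k=\frac{\theta_{k-1}-1}{2\theta_k},\qquad \theta_k=\frac{1+\sqrt{1+4\theta_{k-1}^2}}2,\qquad\theta_{-1}=1.\tag{3}$$
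Since $1/2\le\theta_k-\theta_{k-1}\le1$, this rule gives $0<1/2-\gamma_k\le2/(k+3)$. The denominator therefore stays bounded, and the bound gives no decay.

The value $1/2$ is also where the wider theory stops. For a general nonconvex proximal term, inertial forward–backward splitting, iPiano and iPALM need a coefficient bounded away from $1/2$ [5, 20, 21]. These proofs use a merit function that decreases at every step, as do those for multi-step inertia [18] and inertial ADMM [13]. Other recent methods let the inertia vanish [14], or reject steps that fail a function-value test [24]. We know of no earlier result that reaches $1/2$, without a safeguard, for all semi-algebraic penalties.

We therefore ask: *for which penalties can the coefficient reach or exceed $1/2$, and by how much?* The answer depends on how often $f$ can oscillate.

- Every definable $f$ admits all $\gamma_k\in[0,1/2+\delta]$, with $\delta>0$ independent of $A,B,b,G$ and the starting point (Theorem 3.2). This gives rule (3) its $\mathcal O(1/k)$ complexity. The argument also enlarges the parameter region of iPiano (Remark 3.2).
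- The margin is determined exactly for finite domains and to leading order for separable penalties. For polynomials on algebraic sets of degree $D$ in $\mathbb R^m$ it is $D^{-\Theta(m)}$ (Theorem 4.1).
- Definability cannot be dropped, nor replaced by the KL inequality (Examples 4.2 and 4.3).

The mechanism is as follows. At $\gamma_k=1/2$ the usual descent estimate loses its term in $\|x_{k+1}-x_k\|^2$, but it still contains a squared second difference, which is normally discarded. A stretch of iterations with little descent must then move in nearly equal steps along a line, with a near tie in every subproblem. This forces $f$ to oscillate once per step, which a definable function can do only a bounded number of times. O-minimality has been used beyond the KL inequality for other purposes, for example in [15, 16].

Section 2 proves the geometric and discrete inequalities that we need. Section 3 contains the convergence analysis, Section 4 gives the matching examples, and Section 5 concludes.

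## 2 Preliminaries

We write $\|x\|_G^2=x^{\mathsf T}Gx$, $a_\pm=\max\{\pm a,0\}$ and $\triangle u_k=u_k-u_{k-1}$. The smallest positive eigenvalue of $BB^{\mathsf T}$ is $\sigma_B$, and $\partial$ is the limiting subdifferential. A point $w=(x,y,\lambda)$ is *stationary* if $A^{\mathsf T}\lambda\in\partial f(x)$, $B^{\mathsf T}\lambda=\nabla g(y)$ and $Ax+By=b$.

*Definable* means definable in a fixed o-minimal structure on the real field. Semi-algebraic functions are the basic example. We use two known facts. The members of a definable family of sets have a uniformly bounded number of connected components [6, Chapter 3]. Proper lower semicontinuous definable functions are KL functions [1, 3], and so satisfy the next lemma.

**Lemma 2.1** [4, Lemma 6]. *Let a KL function $\Psi$ have the constant value $\Psi_*$ on a compact set $S\subset\operatorname{dom}\partial\Psi$. There are $\epsilon>0$ and a continuous concave function $\varphi$ on $[0,\epsilon)$, of class $C^1$ on $(0,\epsilon)$, with $\varphi(0)=0$ and $\varphi'>0$, such that*
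$$\varphi'(\Psi(w)-\Psi_*)\,d(0,\partial\Psi(w))\ge1$$
*whenever $d(w,S)<\epsilon$ and $0<\Psi(w)-\Psi_*<\epsilon$.*

**Definition 2.1.** Let $H\succ0$. We call $(x,\xi)$ an *$H$-proximal pair* of $f$ if $x\in\operatorname{dom}f$ and
$$f(u)\ge f(x)+\langle\xi,u-x\rangle-\tfrac12\|u-x\|_H^2\quad\text{for all }u.\tag{4}$$
In particular $\xi\in\partial f(x)$. For a sequence of such pairs $(x_j,\xi_j)$ we put $d_j=x_j-x_{j-1}$ and
$$E_j=f(x_{j-1})-f(x_j)+\langle\xi_j,d_j\rangle+\tfrac12\|d_j\|_H^2\ \ge0.\tag{5}$$

**Definition 2.2.** The *oscillation number* $\nu(f)$ is the supremum of the number of connected components of
$$\big\{t\in\mathbb R\ \big|\ \exists x:\ \|x-x_0-td\|_H\le\rho,\ \ f(x)<a+\langle v,x\rangle\big\}\tag{6}$$
over all $x_0,d,v\in\mathbb R^m$, $a\in\mathbb R$, $\rho>0$ and $H\succ0$.

If $f$ is definable, the sets (6) form a definable family, so $\nu(f)<\infty$. If $f$ is a minimum of $N$ convex functions, each set (6) is a union of $N$ intervals, so $\nu(f)\le N$.

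The following inequality is the main new tool.

**Lemma 2.2.** *Suppose $\nu=\nu(f)<\infty$, and let $(x_j,\xi_j)$, $0\le j\le\nu$, be $H$-proximal pairs of $f$. Then*
$$\max_{1\le i\le\nu}\|d_i\|_H^2\le10^4\nu^3\,\Theta,\qquad
\Theta:=\sum_{j=1}^{\nu}\big(E_j+\|\triangle\xi_j\|_{H^{-1}}^2\big)+\sum_{j=2}^{\nu}\|\triangle d_j\|_H^2.\tag{7}$$

**Proof.** Suppose (7) fails for $d=d_i$. Put $\rho=\|d\|_H>0$ and $\varepsilon=1/(100\nu)$, so that $\nu\Theta<\varepsilon^2\rho^2$. The Cauchy–Schwarz inequality gives, for all $j$,
$$\|d_j-d\|_H\le\varepsilon\rho,\qquad\|\xi_j-\xi_0\|_{H^{-1}}\le\varepsilon\rho,\qquad\|x_j-x_0-jd\|_H\le\rho/100 .$$
Also $\sum_jE_j\le\varepsilon^2\rho^2$. Define
$$F(x)=f(x)-f(x_0)-\langle\xi_0+\tfrac12Hd,\,x-x_0\rangle,$$
$$\Omega=\{t\mid\exists x:\ \|x-x_0-td\|_H\le\rho/4,\ F(x)<\rho^2/20\}.$$
The set $\Omega$ has the form (6).

(**Step 1**) By (5),
$$F(x_j)-F(x_{j-1})=-E_j+\langle\xi_j-\xi_0,d_j\rangle+\tfrac12\langle H(d_j-d),d_j\rangle .$$
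Since $F(x_0)=0$, we get $|F(x_j)|\le\big(\varepsilon^2+\frac32\nu\varepsilon(1+\varepsilon)\big)\rho^2\le\rho^2/50$. Hence $0,1,\dots,\nu\in\Omega$.

(**Step 2**) Let $1\le j\le\nu$ and $\|x-x_0-(j-\frac12)d\|_H\le\rho/4$. Then $\|x-x_j+d/2\|_H\le0.26\rho$ and $\|x-x_j\|_H\le\rho$. Applying (4) at $x_j$ and completing the square gives
$$\begin{aligned}F(x)&\ge F(x_j)+\langle\xi_j-\xi_0,x-x_j\rangle+\tfrac18\rho^2-\tfrac12\|x-x_j+d/2\|_H^2\\
&\ge(-0.02-0.01+0.125-0.0338)\rho^2>\rho^2/20 .\end{aligned}$$
Hence $j-\frac12\notin\Omega$. So $\Omega$ has at least $\nu+1$ components, a contradiction. ∎

The next lemma is a variant of the discrete Wirtinger inequality of Fan, Taussky and Todd [8].

**Lemma 2.3.** *Let $a_k,\dots,a_{k'}$ be real numbers. Suppose some indices are marked, and no $N$ consecutive indices are all unmarked. For $K>0$ and $\omega=\pi/(N+K)$,*
$$\sum_{j=k+1}^{k'}a_ja_{j-1}\le\cos\omega\sum_{j=k}^{k'}a_j^2+\frac2K\sum_{j\ \mathrm{marked}}a_j^2.\tag{8}$$

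**Proof.** Extend $a_j$ by zero and mark all new indices. If $i$ and $i+h$ are consecutive marks, then $h\le N$. Set
$$\phi_j=\frac{\cos(\omega(j-i-h/2))}{\cos(\omega h/2)}>0,\qquad i\le j\le i+h.$$
At an unmarked index, $\phi_{j-1}+\phi_{j+1}=2\phi_j\cos\omega$. At a mark, $\phi_j=1$ and
$$\phi_{j\pm1}\le\cos\omega+\sin\omega\tan(\omega N/2)=\cos\omega+\sin\omega\cot(\omega K/2)\le\cos\omega+2/K .$$
Now sum the inequalities $2a_ja_{j-1}\le(\phi_{j-1}/\phi_j)a_j^2+(\phi_j/\phi_{j-1})a_{j-1}^2$. ∎

## 3 Theoretical Results

Put $s=\tau+\alpha$, $\kappa=L_g/\sigma_B$ and $H=G+\beta A^{\mathsf T}A$. The following assumptions are in force throughout.

- **(A1)** $B$ has full column rank and $\operatorname{Im}(B)\supset\{b\}\cup\operatorname{Im}(A)$.
- **(A2)** $0<s<2$, $\ \beta>2\kappa/(2-s)$, $\ G\succeq0$ and $H\succ0$.
- **(A3)** The optimal value $\Phi_*$ of (1) is finite.

The penalty range in (A2) is that of Themelis and Patrinos [22]. It contains the range $0<s<1$, $\beta>\kappa/\sqrt{1-s}$ of [2]. Full column rank is not assumed in [2], but it is used in the proof of Lemma 3.3 there. The standard choice $G=\sigma I-\beta A^{\mathsf T}A$ gives $H=\sigma I$.

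By (A1) and (A3), $f+\frac\kappa2\|A\cdot\|^2$ has an affine minorant. Since $\beta>\kappa$, both subproblems are solvable. Any minimizer may be chosen in the $x$-subproblem.

Below, $C\ge1$ and $\zeta\in(0,1]$ **depend only on $s$ and $\kappa/\beta$**, and $C$ may change from line to line. The Cauchy–Schwarz inequality gives
$$\|A^{\mathsf T}u+Gv\|_{H^{-1}}^2\le\|u\|^2/\beta+\|v\|_G^2.\tag{9}$$
Write $w_k=(x_k,y_k,\lambda_k)$ and $L_k=\mathcal L_\beta(w_k)$. For $k\ge1$ set
$$d_k=\triangle x_k,\qquad p_k=B\triangle y_k,\qquad r_k=Ax_k+By_{k-1}-b,\qquad\eta_k^2=\|d_k\|_H^2+\beta\|p_k\|^2,$$
$$\xi_k=A^{\mathsf T}(\lambda_{k-1}-\beta r_k)+G(\gamma_{k-1}d_{k-1}-d_k).\tag{10}$$
The $x$-subproblem minimizes $f$ plus a quadratic whose Hessian is $H$ and whose gradient at $x_k$ is $-\xi_k$. Thus $(x_k,\xi_k)$ is an $H$-proximal pair of $f$. The number $E_k$ in (5) is the amount by which $x_{k-1}$ fails to solve that subproblem.

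**Lemma 3.1.** *For $k\ge2$ we have $B^{\mathsf T}\lambda_k=\nabla g(y_k)$, $L_k\ge\Phi_*$ and*
$$\|\triangle\lambda_k\|\le\beta\|p_k\|,\qquad\|r_k\|\le\tfrac2s\|p_k\|.\tag{11}$$
*Moreover, with $\zeta_0=(2-s-2\kappa/\beta)/(2s)>0$,*
$$L_{k-1}-L_k\ge E_k+\tfrac12\|d_k\|_G^2-\gamma_{k-1}\langle d_k,Gd_{k-1}\rangle+\zeta_0\beta\|p_k\|^2.\tag{12}$$

**Proof.** (**Step 1**) For $k\ge1$, the multiplier updates and the optimality of $y_k$ give
$$\triangle\lambda_k=-\beta(sr_k+p_k),\qquad B^{\mathsf T}\lambda_k=\nabla g(y_k).$$
By (A1), $\triangle\lambda_k\in\operatorname{Im}(B)$. So for $k\ge2$,
$$\|\triangle\lambda_k\|\le\sigma_B^{-1/2}L_g\|\triangle y_k\|\le\kappa\|p_k\|,$$
and (11) follows. Choose $y'$ with $Ax_k+By'=b$. Since $\beta>\kappa$, the descent lemma gives
$$L_k=f(x_k)+g(y_k)+\langle\nabla g(y_k),y'-y_k\rangle+\tfrac\beta2\|B(y'-y_k)\|^2\ge f(x_k)+g(y')\ge\Phi_* .$$

(**Step 2**) Expanding the proximal term gives
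$$L_{k-1}-\mathcal L_\beta(x_k,y_{k-1},\lambda_{k-1})=E_k+\tfrac12\|d_k\|_G^2-\gamma_{k-1}\langle d_k,Gd_{k-1}\rangle .$$

(**Step 3**) Using $r_k=-(\triangle\lambda_k+\beta p_k)/(s\beta)$, we obtain
$$\begin{aligned}\mathcal L_\beta(x_k,y_{k-1},\lambda_{k-1})-L_k
&=g(y_{k-1})-g(y_k)+\langle\nabla g(y_k),\triangle y_k\rangle+\langle\triangle\lambda_k-\beta p_k,r_k\rangle-\tfrac\beta2\|p_k\|^2\\
&\ge\Big(\frac{\beta^2-\kappa^2}{s\beta}-\frac{\beta+\kappa}2\Big)\|p_k\|^2=\zeta_0(\beta+\kappa)\|p_k\|^2 .\end{aligned}$$
Adding Steps 2 and 3 proves (12). ∎

We now sum (12) over many steps. Suppose all $\gamma_j$ lie in $[0,\bar\gamma]$, where $\bar\gamma=1/2+\delta$ and $0\le\delta\le1/2$. For $2\le k<k'$ define
$$X=\sum_{j=k}^{k'}\|d_j\|_G^2,\qquad Y=\sum_{j=k+1}^{k'}\gamma_{j-1}\langle d_j,Gd_{j-1}\rangle,\qquad W=\bar\gamma X-Y,$$
$$Z=\sum_{j=k+1}^{k'}E_j+\beta\sum_{j=k}^{k'}\big(\|p_j\|^2+\|Ad_j\|^2\big),\qquad\Lambda=L_k-L_{k'}+\eta_k^2 .$$
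Note that $\sum_{j=k}^{k'}\eta_j^2\le X+Z$.

**Lemma 3.2.** *We have $W\ge0$ and*
$$\Lambda\ge\zeta Z+\tfrac12X-Y=\zeta Z+W-\delta X,\tag{13}$$
$$\|d_k\|_H^2+\|d_{k+1}\|_H^2+\sum_{j=k+2}^{k'}\big(E_j+\|\triangle\xi_j\|_{H^{-1}}^2+\|\triangle d_j\|_H^2\big)\le C(Z+W).\tag{14}$$

**Proof.** (**Step 1**) Since $Ad_j=r_j-r_{j-1}-p_{j-1}$, (11) gives $\|Ad_j\|\le\frac4s(\|p_j\|+\|p_{j-1}\|)$ for $j\ge3$. Sum (12) over $k+1,\dots,k'$ and add $\eta_k^2=\|d_k\|_G^2+\beta\|Ad_k\|^2+\beta\|p_k\|^2$. This yields (13).

(**Step 2**) A direct expansion shows that
$$W=\frac{\bar\gamma}2\big(\|d_k\|_G^2+\|d_{k'}\|_G^2\big)+\sum_{j=k+1}^{k'}R_j,$$
$$R_j=\frac{\gamma_{j-1}}2\|\triangle d_j\|_G^2+\frac{\bar\gamma-\gamma_{j-1}}2\big(\|d_j\|_G^2+\|d_{j-1}\|_G^2\big)\ge0 .$$
Because $1/2\le\bar\gamma\le1$, we have
$$\|\triangle d_j\|_G^2\le8R_j,\qquad\|(\bar\gamma-\gamma_{j-1})d_{j-1}\|_G^2\le2R_j,\qquad\|d_k\|_G^2\le4W .$$
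Together with $\|\cdot\|_H^2=\|\cdot\|_G^2+\beta\|A\cdot\|^2$, these bound all terms of (14) except those with $\triangle\xi_j$.

(**Step 3**) By (10), $\triangle\xi_j=A^{\mathsf T}(\triangle\lambda_{j-1}-\beta\triangle r_j)+Gv_j$, where
$$v_j=\bar\gamma\triangle d_{j-1}-\triangle d_j-(\bar\gamma-\gamma_{j-1})d_{j-1}+(\bar\gamma-\gamma_{j-2})d_{j-2}.$$
For $j\ge k+2$, (9), (11) and Step 2 give
$$\|\triangle\xi_j\|_{H^{-1}}^2\le C\big(\beta\|p_j\|^2+\beta\|p_{j-1}\|^2+R_j+R_{j-1}\big).$$
Summing over $j$ completes the proof. ∎

We say that a run has **cumulative descent** with constant $M>0$ if, for each $k\ge2$ and all sufficiently large $k'$,
$$\sum_{j=k}^{k'}\eta_j^2\le M\,(L_k-L_{k'}+\eta_k^2).\tag{15}$$
If $\sup_j\gamma_j<1/2$, this follows from (13) for every $f$, because $Y\le(\sup_j\gamma_j)X$. The next theorem shows that (15) can replace one-step descent. Its last part adapts a tail-integral argument known from gradient-like evolution equations, as in [9].

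**Theorem 3.1.** *Suppose that $\gamma_k\in[0,1]$ and that (15) holds. Put $C_0=L_2-\Phi_*+\eta_2^2$ and*
$$\mathrm{Res}_k=\eta_k^2+\|\triangle\lambda_k\|^2/\beta+\|\xi_k-A^{\mathsf T}\lambda_k\|_{H^{-1}}^2+\beta\|Ax_k+By_k-b\|^2 .$$

- *We have $\sum_{k\ge3}\mathrm{Res}_k\le CMC_0$. In particular, $\min_{3\le j\le k}\mathrm{Res}_j\le CMC_0/(k-2)$.*
- *The sequence $\{L_k\}$ converges, and every accumulation point of $\{w_k\}$ is stationary.*
- *If $\{w_k\}$ is bounded and $\mathcal L_\beta$ is a KL function, then $\sum_k\|\triangle w_k\|<\infty$. Hence $w_k$ converges to a stationary point.*

**Proof.** Let $q_k^2=\eta_k^2+\eta_{k-1}^2$. We have
$$\xi_k-A^{\mathsf T}\lambda_k=-A^{\mathsf T}(\triangle\lambda_k+\beta r_k)+G(\gamma_{k-1}d_{k-1}-d_k),\qquad Ax_k+By_k-b=r_k+p_k .$$
So (9) and (11) give $\mathrm{Res}_k\le Cq_k^2$. Since $L_{k'}\ge\Phi_*$, (15) with $k=2$ proves the first assertion.

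Next, (15) gives $\limsup_{k'}L_{k'}\le L_k+\eta_k^2$ for all $k\ge2$. As $\eta_k\to0$, the sequence $L_k$ has a finite limit $L_*$. Let $w_k\to w_*$ along a subsequence. Along it, $\xi_k\to A^{\mathsf T}\lambda_*$. Lower semicontinuity and (4) with $u=x_*$ give $f(x_k)\to f(x_*)<\infty$. Hence $w_*$ is stationary and $\mathcal L_\beta(w_*)=L_*$.

For the last assertion, the displayed identities give $d(0,\partial\mathcal L_\beta(w_k))\le C'q_k$, where $C'$ depends on the data. Apply Lemma 2.1 to the set of accumulation points. Put $Q_k=\sum_{j\ge k}q_j^2$. Letting $k'\to\infty$ in (15) gives
$$Q_k\le2M(L_k-L_*)+(2M+1)q_k^2 .$$
Let $k$ be large. If $Q_k\le(4M+2)q_k^2$, then $q_k^2=Q_k-Q_{k+1}$ implies
$$q_k\le2\sqrt{4M+2}\,\big(\sqrt{Q_k}-\sqrt{Q_{k+1}}\big).$$
Otherwise $L_k-L_*>Q_k/(4M)>0$. Lemma 2.1 and the concavity of $\varphi$ then give
$$q_k\le C'q_k^2\,\varphi'\Big(\frac{Q_k}{4M}\Big)\le4MC'\Big[\varphi\Big(\frac{Q_k}{4M}\Big)-\varphi\Big(\frac{Q_{k+1}}{4M}\Big)\Big].$$
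Both bounds are nonnegative and telescope, so $\sum q_k<\infty$. By (A1), (A2) and (11), $\|\triangle w_k\|$ is at most a constant times $q_k$. ∎

We now come to the main result.

**Theorem 3.2.** *There is $c>0$, depending only on $s$ and $\kappa/\beta$, with the following property. If $\nu=\nu(f)<\infty$, in particular if $f$ is definable, then every run with*
$$0\le\gamma_k\le\frac12+\frac{c}{\nu^4}$$
*has cumulative descent with $M=C\nu^4$. Thus Theorem 3.1 applies. If $f$ and $g$ are both definable, every bounded run converges to a stationary point.*

**Proof.** Let $k'\ge k+\nu+1$. Cover $\{k+2,\dots,k'\}$ by blocks of $\nu$ consecutive integers inside this set, using each integer at most twice. For a block $\{i+1,\dots,i+\nu\}$, apply Lemma 2.2 to the pairs with indices $i,\dots,i+\nu$. Summing and using (14) gives
$$X\le\sum_{j=k}^{k'}\|d_j\|_H^2\le C_1\nu^4(Z+W).$$
Here $C_1\ge1$ depends only on $s$ and $\kappa/\beta$, and not on $\delta\in[0,1/2]$. Take $\delta=\zeta/(2C_1\nu^4)$. Then (13) gives $\Lambda\ge\frac\zeta2(Z+W)$, and therefore
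$$\sum_{j=k}^{k'}\eta_j^2\le X+Z\le\frac2\zeta\,(C_1\nu^4+1)\,\Lambda .$$
If $f$ and $g$ are definable, so is $\mathcal L_\beta$, which is then a KL function. ∎

For two classes the margin can be computed sharply. Let $\mathcal F_N$ consist of the proper functions whose domain has at most $N$ points. Let $\mathcal S_N$ consist of the proper lower semicontinuous sums $f(x)=\sum_if_i(x^i)$, in any dimension, such that each $\operatorname{dom}f_i$ splits into at most $N$ disjoint intervals of the following kinds:

- an interval, possibly a single point, on which $f_i$ is convex;
- an open interval on which $f_i$ is concave.

The $\ell_q$ penalties with $0\le q<1$, SCAD, MCP and capped $\ell_1$ all belong to $\mathcal S_3$.

**Theorem 3.3.** *Cumulative descent holds in each of the following cases, with $M$ independent of the dimension.*

*(a) $f\in\mathcal S_N$, $H$ is diagonal, and $0\le\gamma_k\le\frac12+\big(\frac{4N^2}{\pi^2}+CN^{3/2}\big)^{-1}$ for a suitable $C$.*

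*(b) $f\in\mathcal F_N$ with $N\ge3$, and $0\le\gamma_k\le\bar\gamma<\dfrac1{2\cos(\pi/N)}$.*

**Proof.** We prove (a) in three steps.

(**Step 1**) Put $t_j=H^{1/2}d_j$. Since $H$ is diagonal, (4) holds coordinatewise, and $E_j=\sum_iE_j^i$ with $E_j^i\ge0$. We claim that if $x_{j-1}^i$ and $x_j^i$ lie in the same interval, then
$$(t_j^i)^2\le4E_j^i+4(\triangle\xi_j^i)^2/H_{ii}.\tag{16}$$
On a convex piece, $\xi_j^i$ is a subgradient of the restriction of $f_i$, so $E_j^i\ge(t_j^i)^2/2$. On an open concave piece, (4) forces $f_i$ to be differentiable at $x_{j-1}^i$ with derivative $\xi_{j-1}^i$. Concavity then gives $E_j^i\ge\triangle\xi_j^i\,d_j^i+(t_j^i)^2/2$, and Young's inequality proves (16).

(**Step 2**) Split $t_j=u_j+e_j$, where $u_j=H^{-1/2}Gd_j$ and $e_j=\beta H^{-1/2}A^{\mathsf T}Ad_j$. By (9), $\|e_j\|^2\le\beta\|Ad_j\|^2$. Let $G'=G-GH^{-1}G$. Then $G'\succeq0$ by (9), and
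$$G'=\beta A^{\mathsf T}A-\beta^2A^{\mathsf T}AH^{-1}A^{\mathsf T}A\preceq\beta A^{\mathsf T}A .$$
Also $\langle d_j,Gd_{j-1}\rangle=\langle u_j,u_{j-1}\rangle+\langle d_j,G'd_{j-1}\rangle$. With $U=\sum_{j=k}^{k'}\|u_j\|^2$, it follows that
$$X\le U+Z,\qquad W\ge\bar\gamma U-\sum_{j=k+1}^{k'}\gamma_{j-1}\langle u_j,u_{j-1}\rangle .$$

Fix a coordinate $i$. Leave $j$ unmarked exactly when $j\ge k+2$ and $x_j^i$ lies in an interval to the right of the one containing $x_{j-1}^i$. No $N$ consecutive indices are unmarked. At a marked $j\ge k+2$, either $t_j^i\le0$ or (16) holds. Since $(u_j^i)_+^2\le2(t_j^i)_+^2+2(e_j^i)^2$, (14) gives
$$\sum_i\sum_{j\ \mathrm{marked}}(u_j^i)_+^2\le C(Z+W).$$
The negative parts are treated in the same way, with left and right exchanged. For real $a,a'$ we have $\gamma_{j-1}aa'\le\bar\gamma(a_+a'_++a_-a'_-)$. Applying Lemma 2.3 to each coordinate and each sign therefore yields
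$$\bar\gamma(1-\cos\omega)U\le W+\frac CK(Z+W),\qquad\omega=\frac\pi{N+K}.$$

(**Step 3**) Take $K=\sqrt N$. Then
$$\frac1{\bar\gamma(1-\cos\omega)}\le\frac1{\sin^2(\omega/2)}\le1+\frac4{\omega^2}\le\frac{4N^2}{\pi^2}+3N^{3/2}.$$
Hence, for some $C_2\ge1$ depending only on $s$ and $\kappa/\beta$,
$$X\le\frac{4N^2}{\pi^2}W+C_2N^{3/2}(Z+W).$$
Choose $\delta=(4N^2/\pi^2+2C_2N^{3/2}/\zeta)^{-1}$ and put $\vartheta=1-4N^2\delta/\pi^2\in(0,1)$. Then
$$\delta X\le(1-\vartheta)W+\tfrac12\vartheta\zeta(Z+W).$$
By (13), $\Lambda\ge\frac12\vartheta\zeta(Z+W)$. Since $X+Z\le CN^2(Z+W)$, (15) follows.

For (b), each coordinate of $G^{1/2}x_j$, $j\ge1$, takes at most $N$ values. So the positive part of each coordinate of $G^{1/2}d_j$ vanishes at least once in any $N$ consecutive steps, and so does the negative part. Mark these zeros and let $K\downarrow0$ in (8). This gives $Y\le\bar\gamma\cos(\pi/N)X$. By (13),
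$$\Lambda\ge\zeta Z+\big(\tfrac12-\bar\gamma\cos(\pi/N)\big)X,$$
which proves (15). ∎

**Remark 3.1.** For model (2) with $G=\sigma I-\beta A^{\mathsf T}A$, Theorem 3.3(a) applies with $N=3$. The margin and $M$ do not depend on $A$, $c$, $\mu$, $\sigma$ or the dimension, and rule (3) is covered. For injective $A$, a data-dependent margin already follows from (13), since $X$ is then at most a multiple of $Z$. The difficult case is $\ker A\ne\{0\}$, as in compressed sensing.

**Remark 3.2** (iPiano). Let $f$ be proper, lower semicontinuous and definable. Let $\nabla h$ be $L$-Lipschitz with $L>0$, let $F=f+h$ be bounded below, and let $0<t<1/L$. Consider
$$x_{k+1}\in\operatorname{Prox}_{tf}\big(x_k-t\nabla h(x_k)+\gamma d_k\big).$$
The known condition is $\gamma<(1-tL)/2$ [20]. We claim that $0\le\gamma\le(1/2+\delta)(1-tL)$ suffices, for some $\delta=\delta(f,L,t)>0$.

Put $\tilde f=f+\frac L2\|\cdot\|^2$, $\psi=\frac L2\|\cdot\|^2-h$, $G=H=(1/t-L)I$ and $\gamma'=\gamma/(1-tL)$. Then $x_k$ and $\xi_k=\nabla\psi(x_{k-1})+H(\gamma'd_{k-1}-d_k)$ form an $H$-proximal pair of the definable function $\tilde f$. Since $\psi$ is convex with a $2L$-Lipschitz gradient,
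$$F(x_{k-1})-F(x_k)\ge E_k+\tfrac12\|d_k\|_H^2-\gamma'\langle d_k,Hd_{k-1}\rangle+\tfrac1{4L}\|\nabla\psi(x_k)-\nabla\psi(x_{k-1})\|^2 .$$
Lemma 3.2 therefore holds, with constants depending only on $tL$, for $L_k=F(x_k)$, $\eta_k=\|d_k\|_H$ and
$$Z=\sum_{j=k+1}^{k'}\big(E_j+\|\nabla\psi(x_j)-\nabla\psi(x_{j-1})\|_{H^{-1}}^2\big).$$
Moreover, $\xi_k-\nabla\psi(x_k)\in\partial F(x_k)$ has norm $\mathcal O(q_k)$. The proofs of Theorems 3.1 and 3.2 now give $\sum\|d_k\|^2<\infty$, and convergence of bounded runs when $F$ is a KL function.

## 4 Examples and Sharp Thresholds

In this section we take $A=0$, $B=1$, $b=0$, $g(y)=L_gy^2/2$ and $y_0=\lambda_0=0$. For all $s$ and $\beta$ allowed by (A2), we then have $y_k=\lambda_k=0$ and
$$x_{k+1}\in\operatorname{Argmin}_x\{f(x)+\tfrac12\|x-x_k-\gamma_kd_k\|_G^2\}.\tag{17}$$
Any $A$ that vanishes on $\operatorname{dom}f$, with $B=-I$, gives the same iterates. Unless stated otherwise, $G=I$. Every run below starts from $x_{-1}=x_0$, and every subproblem has a unique solution.

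The first example is in the spirit of the roots-of-unity cycles of the heavy-ball method [11].

**Example 4.1** (A cycle on Chebyshev nodes). Let $N\ge3$, $\omega=\pi/N$ and $x_k=\cos((k+\frac12)\omega)$ for $k\ge-1$. This sequence has period $2N$ and moves back and forth through the $N$ zeros of the Chebyshev polynomial $T_N$. It pauses for one step at each end.

For small $\varepsilon>0$ put $a=\cos\omega-\varepsilon^2$ and $\gamma_k\equiv\gamma=(\frac12+\varepsilon)/a$. Let $f(x)=\frac12(1/a-1)x^2$ on the zeros of $T_N$, and $f=+\infty$ elsewhere. Since $x_{k+1}+x_{k-1}=2x_k\cos\omega$, step (17) selects the node nearest to
$$a(x_k+\gamma d_k)=\tfrac12(x_k+x_{k+1})+\varepsilon d_k-\varepsilon^2x_k .$$
There are three cases.

- If $d_{k+1}=0$, this point is close to the node $x_{k+1}$ itself.
- If $d_k$ and $d_{k+1}$ are both nonzero, they have the same sign.
- If $d_k=0$, then $x_k$ is an end node, and $-x_k$ has the sign of $d_{k+1}$.

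In the last two cases the point is shifted from the midpoint toward $x_{k+1}$. So for small $\varepsilon$ the unique nearest node is always $x_{k+1}$. The algorithm cycles, and $\gamma\downarrow1/(2\cos(\pi/N))$ as $\varepsilon\downarrow0$.

Fix $s$ and $\kappa/\beta$ as in (A2). For a class $\mathcal C$ of penalties, let $\Gamma(\mathcal C)$ be the supremum of all $\bar\gamma$ such that $\triangle w_k\to0$ in every run with $f\in\mathcal C$ and $\gamma_k\in[0,\bar\gamma]$. The remaining data range over everything allowed by (A1)–(A3), with $H$ diagonal in the case of $\mathcal S_N$.

Let $\mathcal P_{m,D}$ consist of the functions on $\mathbb R^m$ that equal a polynomial of degree at most $D$ on a nonempty common zero set of such polynomials, and equal $+\infty$ elsewhere.

**Theorem 4.1.** *Every definable $f$ has $\Gamma(\{f\})>1/2$, whereas the class of all proper lower semicontinuous semi-algebraic functions has $\Gamma=1/2$. For $N\ge3$,*
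$$\Gamma(\mathcal F_N)=\frac1{2\cos(\pi/N)},\qquad\Gamma(\mathcal S_N)=\frac12+\frac{\pi^2}{4N^2}+\mathcal O(N^{-5/2}).$$
*For $D\ge2$ and $D^m\ge3$, with $c$ as in Theorem 3.2,*
$$c\,(2D+3)^{-4(m+3)}\le\Gamma(\mathcal P_{m,D})-\tfrac12\le5D^{-2m}.$$

**Proof.** The penalty of Example 4.1 is semi-algebraic and lies in $\mathcal F_N\cap\mathcal S_N$. Also
$$\frac1{2\cos(\pi/N)}=\frac12+\frac{\pi^2}{4N^2}+\mathcal O(N^{-4}).$$
Together with Theorems 3.1–3.3, this proves all assertions except the last.

Let $f\in\mathcal P_{m,D}$ equal $P_0$ on $\{P_1=P_2=\dots=0\}$. The set (6) is the projection onto $t$ of the algebraic set of points $(x,t,u,u')\in\mathbb R^{m+3}$ satisfying
$$P_i(x)=0\ \ (i\ge1),\qquad u^2(a+\langle v,x\rangle-P_0(x))=1,\qquad\|x-x_0-td\|_H^2+u'^2=\rho^2 .$$
By Milnor's theorem [19], an algebraic set in $\mathbb R^J$ defined by polynomials of degree at most $e$ has at most $e(2e-1)^{J-1}$ components. Taking $e=D+2$ gives $\nu(f)\le(2D+3)^{m+3}$. Theorem 3.2 gives the lower bound.

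For the upper bound, put $N=D^m$ and
$$V=\{x\in\mathbb R^m\mid x^{i+1}=T_D(x^i)\ (i<m),\ T_D(x^m)=0\}.$$
Since $T_N$ is the $m$-fold composition of $T_D$, the first coordinate maps $V$ bijectively onto the zeros of $T_N$. Let $f=\frac12(1/a-1)(x^1)^2$ on $V$, with $a$ as in Example 4.1, and let $G=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$. That example involves finitely many subproblems, each with a unique solution. So its cycle lifts to $V$ for small $\epsilon>0$. Finally, $1/(2\cos(\pi/N))-1/2\le5/N^2$ for $N\ge3$. ∎

The last two examples show that definability matters at $1/2$ itself.

**Example 4.2** (Logarithmic decay under rule (3)). Let $x_0=0$, $d_0=0$, and $x_k=x_{k-1}+d_k$ with $d_k=1/\log(k+2)$ for $k\ge1$. Put $z_k=x_k+\gamma_kd_k$, with $\gamma_k$ from (3). Since $z_{k+1}-z_k\ge d_{k+1}-d_k/2>0$, we can choose $a_k\in(z_k-2^{-k},z_k)$ with $a_k>z_{k-1}$ for $k\ge1$.

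Let $f=+\infty$ off the closed discrete set $\{x_k\}$. On this set define $f(x_0)=0$ and
$$f(x_{k+1})+\tfrac12x_{k+1}^2=f(x_k)+\tfrac12x_k^2+a_kd_{k+1}.$$
From $x_j$ to $x_{j+1}$, the objective in (17) changes by $(a_j-z_k)d_{j+1}$. This is negative for $j\le k$ and positive for $j>k$. Hence $x_{k+1}$ is the unique minimizer. For $k\ge1$,
$$f(x_k)-f(x_{k+1})=d_{k+1}\big(\tfrac12d_{k+1}-\gamma_kd_k+z_k-a_k\big)\le\frac{2}{(k+3)\log^2(k+2)}+2^{-k}.$$
The right side is summable, so $f$ is bounded below. All assumptions of [2] hold for suitable $s$ and $\beta$, yet
$$\min_{1\le j\le k}\|\triangle x_j\|_G^2=\frac1{\log^2(k+2)} .$$
Thus the $\mathcal O(1/k)$ bound of [2, Theorem 3.2] cannot hold under (3), with constants independent of $k$, for general $f$. This run is also unbounded, so boundedness does not follow from those assumptions.

**Example 4.3** (The KL inequality is not enough). Let $\chi(t)=(\cos\log t,\ \sin\log t,\ 4/t)$. Let $f$ be the indicator function of the compact set $S=\overline{\{\chi(j)\mid j>k_0\}}$, where $j$ runs over integers and $k_0$ is large. Then $\mathcal L_\beta$ is the sum of $f$ and a quadratic in $(y,\lambda)$, so it is a KL function. Take $\gamma_k\equiv1/2$ and $x_0=\chi(k_0)$.

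Let $k\ge k_0$. The points $\chi(j)$ with $j\le k/2$ or $j\ge2k$, and the points of the limit circle, differ from $\chi(k)$ by at least $2/k$ in the third coordinate. For $k/2<j<2k$, the first two coordinates give $\|\chi(j)-\chi(k)\|\ge|j-k|/(\pi k)$. So every point of $S$ within $3/(2k)$ of $\chi(k)$ is some $\chi(k+i)$ with $|i|\le4$. For these points,
$$k(\chi(k+i)-\chi(k))=i\,e_k+\mathcal O(1/k),\qquad e_k=(-\sin\log k,\ \cos\log k,\ 0).$$
It follows that $x_1=\chi(k_0+1)$.

For $k>k_0$, put $d=\chi(k)-\chi(k-1)$, $d'=\chi(k+1)-\chi(k)$ and $z=\chi(k)+d/2$. The same expansion shows that only $\chi(k)$ or $\chi(k+1)$ can be nearest to $z$. Moreover,
$$\|z-\chi(k+1)\|^2-\|z-\chi(k)\|^2=\langle d',d'-d\rangle=\langle\chi'(k),\chi''(k)\rangle+\mathcal O(k^{-4})=-k^{-3}+\mathcal O(k^{-4})<0 .$$
Hence $x_j=\chi(k_0+j)$ for all $j$. The run is bounded and accumulates at every point of a circle.

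## 5 Concluding Remarks

The value $1/2$ is the extrapolation threshold for the class of all semi-algebraic penalties, but every individual one admits larger coefficients. The extra room comes from the bounded oscillation of definable functions, which the KL inequality does not detect. In particular, the halved Nesterov rule of [2] is justified for the usual sparsity penalties, although its $\mathcal O(1/k)$ bound fails in general.

Our results assume a fixed penalty parameter $\beta$, and we have not optimized the constants $c$ and $C$. Two questions remain open. The worst-case margin for oscillation number at most $\nu$ lies between the orders $\nu^{-4}$ and $\nu^{-2}$, and its exact order is unknown. The exact threshold for the $\ell_{1/2}$ penalty is also unknown, and it may be much larger than our bound.
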